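# Tensor block model: Clustering accuracy for every core, up to a constant factor in the noise

Claude

*Autonomous unpublished manuscript*

## 1 Accuracy

We study the order-$K$ block model, $K\ge2$,

$$\mathbb E[\mathcal Y\mid M_1,\dots,M_K]=\mathcal C[M_1,\dots,M_K]:=\mathcal C\times_1M_1\times_2\cdots\times_KM_K .$$

Here $\mathcal Y$ has size $d_1\times\cdots\times d_K$, and any link function is absorbed into the core $\mathcal C=[\![c_r]\!]$. Row $i$ of $M_k$ is $e_{z_{k,i}}^T$. The labels $z_{k,i}\in[R_k]$ are independent with laws $\pi_k$, where $R_k\ge2$ and $\pi_k(a)\ge\tau$ for all $a$. Put $R=\max_kR_k\le1/\tau$ and $N=\prod_kd_k$.

Given the labels, the entries are independent. An entry in block $r$ has law $\nu_r$, with mean $c_r$ and covariance at most $\sigma^2I$. Entries may be vectors in $\mathbb R^p$. The extra coordinate is then one more column index in every unfolding, on which Kronecker products act as the identity.

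Let $\ell_k$ be the fraction of misclassified indices on mode $k$, minimized over relabelings. It bounds the rate MCR of Hu [1], and the two vanish together. Hu bounds the error of the maximum likelihood estimator through the minimal gap $\delta$ between blocks, and then asks for the weakest condition under which clustering is accurate. We answer this for boundedly many clusters, up to a constant factor in the noise level. The answer is a new gap, which depends on the whole core and on all the dimensions.

**The effective gap.** For $\Gamma\succeq0$, suppose that $z\sim\pi_k$ is observed through $\Gamma^{1/2}e_z+g$, with $g$ standard Gaussian. Let $\mu$ and $\Sigma$ be the posterior mean and covariance of $e_z$, and put $\Psi_k(\Gamma)=\mathbb E\mu\mu^T$. By [2], $\Psi_k$ is continuous, it is the gradient of a convex function $\psi_k$, and its derivative in direction $A$ is $\mathbb E[\Sigma A\Sigma]$. In particular it is increasing in the semidefinite order.

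For $Q=(Q_1,\dots,Q_K)$ define

$$F_k(Q)=\frac N{d_k}\,\mathcal C_{(k)}\Big(\bigotimes_{j\ne k}Q_j\Big)\mathcal C_{(k)}^T,\qquad H(Q)=N\langle\mathcal C,\mathcal C[Q]\rangle=d_k\langle F_k(Q),Q_k\rangle ,$$

where $\mathcal C_{(k)}$ is the mode-$k$ unfolding. At noise level $s$, iterate

$$Q_k^0=\operatorname{diag}\pi_k,\qquad\Gamma_k^t=s^{-2}F_k(Q^t),\qquad Q_k^{t+1}=\Psi_k(\Gamma_k^t).\tag{1}$$

The iterates decrease to the greatest fixed point $(\Gamma(s),Q(s))$, which is decreasing in $s$. Write $\Gamma[a,b]=(e_a-e_b)^T\Gamma(e_a-e_b)$. The *effective gap* of mode $k$ is

$$\Delta_k(s)=\min_{a\ne b}\Gamma_k(s)[a,b].$$

**Theorem 1.1.** *Suppose $d_{\min}\ge\max(2,\log^2N)$. There are constants $L,C,c>0$, depending only on $K,\tau,p$, such that the following hold for every core and every mode $k$.*

*(a) There is an estimator, using only $\mathcal Y,\sigma,\tau$ and the numbers of clusters, with*

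$$\mathbb E\ell_k\le\frac{C}{\Delta_k(L\sigma)}+Ce^{-cd_{\min}}.$$

*If the entries are sub-Gaussian with parameter $\sigma$, the same estimator satisfies*

$$\mathbb E\ell_k\le Ce^{-\Delta_k(L\sigma)}+Ce^{-cd_{\min}}.$$

*(b) If $\nu_r=\mathcal N(c_r,\sigma^2I)$ and $\Delta_k(\sigma/L)\le d_k$, then every estimator, even one that knows $\mathcal C$ and the $\pi_j$, satisfies*

$$\mathbb E\ell_k\ge c\,e^{-\Delta_k(\sigma/L)}.$$

Thus, along any sequence of such models with $N\to\infty$ and $K,\tau,p$ fixed, $\Delta_k(L\sigma)\to\infty$ is sufficient for consistent clustering of mode $k$. In the Gaussian model $\Delta_k(\sigma/L)\to\infty$ is necessary. The core may vary arbitrarily with the dimensions, and the other modes need not be recoverable. Section 2.2 extends (b) to exponential families.

*Proof.* We fix notation, construct the estimator, and then prove the lower bound. Four lemmas are used. They follow the proof and rely only on its first part. The symbol $\lesssim$ hides constants depending on $K,\tau,p$, and refers to the semidefinite order for matrices.

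**1. Classes and interactions.** Rescaling $\mathcal C,\sigma,s$ together changes nothing, so we normalize the level under study to $s=1$ and write $\Gamma_j,Q_j$.

On mode $j$, join $a$ and $b$ when $\Gamma_j[a,b]\le1$. Call the connected components *classes*, and write $a\sim b$ within a class. Let $P_j$ project orthogonally onto the vectors that sum to zero on every class. Put $G_j=P_j\Gamma_jP_j$, so that $\|G_j\|\lesssim1$. For $A=P_jAP_j\succeq0$ define

$$\mathcal K_j(A)_{ab}=\pi_j(a)\pi_j(b)\,\mathbf 1\{a\sim b\}\sum_{l=0}^{2R}(A_{ab})^l .$$

By the Schur product theorem, $\mathcal K_j$ is increasing and $\mathcal K_j(CA)\lesssim\mathcal K_j(A)$. A vector is determined by its projection under $P_j$ and its $\pi_j$-averages on the classes. This gives the first inequality below. The second follows from it, because $\mathcal K_j$ is Lipschitz on bounded sets:

$$I\lesssim\mathcal K_j(0)+P_j,\qquad\mathcal K_j(A+\eta P_j)\lesssim\mathcal K_j(A)+\eta P_j\quad(\|A\|\lesssim1,\ 0\le\eta\le1).\tag{2}$$

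Lemma 2 shows that $Q_j\asymp\mathcal K_j(G_j)$.

For $T\subset[K]$, let $H_T$ be the value of $H$ with $P_j$ in the slots $j\in T$ and $Q_j$ elsewhere. If $k\notin T$, let $H_T^u$ be the same with $uu^T$ in slot $k$. Lemma 3 bounds these interactions.

**2. The estimator.** We may assume that $d_{\min}$ exceeds a large constant. Let $t_*=\sum_jR_j$, let $\beta$ be the constant of Lemma 4, and let $L_0$ be a large constant.

Classes can only merge as $s$ grows. Hence two consecutive levels among $L_0\beta^t\sigma$, $0\le t\le t_*$, have the same classes on all modes. Normalize the larger of the two to $1$. Then $\sigma\le1/L_0$, and $\Delta_k(1)\ge\Delta_k(L\sigma)$ for $L\ge L_0\beta^{t_*}$. Define

$$A_j^0=0,\qquad\tilde Q_j^t=\mathcal K_j(A_j^t),\qquad A_j^{t+1}=P_jF_j(\tilde Q^t)P_j.\tag{3}$$

By Lemma 4, $\|A_j^t\|\lesssim1$ for $t\le t_*$, and $Q_j\lesssim\tilde Q_j^{t_*}$. The estimator does not know these objects.

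Order the modes so that $d_1\ge\cdots\ge d_K$. Cut the first third of each mode $j$ into $n_0$ groups of size $g_j=\lfloor d_j/(3n_0)\rfloor$. The construction below is a recursion of bounded depth and branching. Each call gets its own groups and reads only entries whose indices all lie in them. So $n_0$ can be fixed in terms of $K$ and $R$.

Let $Y_i$ be the $i$th slice on mode $k$, and let $X_a$ be its conditional mean when $z_{k,i}=a$. By induction on $k$ we construct *stage $k$*. It returns at most $R^2$ subspaces $V$ of bounded dimension, consisting of slices supported on its groups. Writing $\Pi_V$ for the orthogonal projection, with probability $1-Ce^{-cd_{\min}}$,

$$\max_V\|\Pi_V(X_a-X_b)\|\ge c\,\Gamma_k[a,b]^{1/2}-C\sigma\qquad\text{for all }a,b.\tag{4}$$

The constants do not depend on $L_0$ once it is large. So we may assume that each stage $j<k$ separates labels from different classes by at least $4\sigma$.

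*Frames.* Let $n_j=\min(g_j,g_k)$. Suppose for now that we are told the classes, the labels of the first $n_j$ indices of each mode-$j$ group (the *hints*), and boundedly many real parameters. With probability $1-Ce^{-cd_{\min}}$, every label occurs at least $\tau n_j/2$ times among the hints of each group.

A *$t$-frame* on a mode-$j$ group $I$ is a matrix $\Xi\in\mathbb R^{I\times R_j}$ with

$$M_{j,I}^T\,\Xi=\sqrt{d_j}\,(\tilde Q_j^t)^{1/2},\qquad\|\Xi\|\lesssim1.\tag{5}$$

It suffices to find $\Xi$ of bounded norm that satisfies the equation up to an error $O(\sqrt{n_j})$. Indeed, we can spread row $a$ of the error evenly over the hinted indices with label $a$, at a cost $O(1)$ in norm. For $j\ge k$ we have $n_j\asymp d_j$, so we may start from $\Xi=0$.

For $j<k$ we use induction on $t$. Build $(t-1)$-frames $\Xi_l$, $l\ne j$, and run stage $j$ once, all on separate groups. For $i\in I$, apply $(\bigotimes_{l\ne j}\Xi_l)^T$ to the $i$th mode-$j$ slice, restricted to the groups of the frames. Call the result $w_i$; for $t=0$ set $w_i=0$. By (5), the conditional means of $w_i$ for the different labels have Gram matrix $F_j(\tilde Q^{t-1})$. Its conditional covariance is bounded.

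For each pair $a\not\sim b$, stage $j$ contains a unit direction along which the two means differ by at least $4\sigma$. Threshold the slice at the midpoint along this direction. By Chebyshev's inequality, this gives a bit whose conditional means at $a$ and $b$ differ by at least $1/2$.

Together, $w_i$ and these bits form a *probe* in the sense of Lemma 1. Repeat $m_0$ times on separate groups, and condition on the labels and entries within all these groups. The probes read disjoint sets of new entries. They are therefore independent given $z_{j,i}$, and i.i.d. across $i\in I$. Lemma 1 gives i.i.d. pairs $(z_{j,i},\xi_i)$ with

$$\mathbb E[\xi_i\mathbf 1\{z_{j,i}=a\}]=(\tilde Q_j^t)^{1/2}e_a,\qquad\mathbb E\|\xi_i\|^2\lesssim1.$$

Put $\xi_i'=\xi_i\mathbf 1\{\|\xi_i\|^2\le d_j/n_j\}$. The truncation bias is $O(\sqrt{n_j/d_j})$. By Bernstein's inequality, with probability $1-Ce^{-n_j}$,

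$$\Big\|\frac1{|I|}\sum_{i\in I:\,z_{j,i}=a}\xi_i'-(\tilde Q_j^t)^{1/2}e_a\Big\|\lesssim\sqrt{\frac{n_j}{d_j}}\quad\text{for all }a,\qquad\sum_{i\in I}\|\xi_i'\|^2\lesssim d_j .$$

So the rows $\sqrt{d_j}\,\xi_i'/|I|$ give the required approximate frame.

Now take $t_*$-frames on all modes $j\ne k$. By (5), the projection of $X_a-X_b$ onto the column space of $\bigotimes_{j\ne k}\Xi_j$ has squared norm

$$\gtrsim F_k(\tilde Q^{t_*})[a,b]\gtrsim\Gamma_k[a,b].\tag{6}$$

*Removing the advice.* The runs of earlier stages need no advice. There are at most $e^{Cd_k}$ choices of classes and hints. Collect the real parameters in a vector $\theta$ of bounded dimension.

The construction has boundedly many layers. Given the outcomes of the earlier comparisons, each layer checks the signs of $O(N)$ polynomials of bounded degree in $\theta$. Now $n$ polynomials of bounded degree in a bounded number $q$ of variables realize $O(n^q)$ sign patterns [3]. So there are at most $N^C\le e^{Cd_k}$ possible patterns of outcomes.

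For a fixed pattern, the columns of $\bigotimes_j\Xi_j$ are polynomials of bounded degree in $\theta$. They lie in the span of their coefficients, which has bounded dimension. Hence the data alone determine a list $\mathcal V$ of at most $e^{Cd_k}$ subspaces of bounded dimension, one of which satisfies (6) for all $a,b$. Realizability of a pattern is a semialgebraic condition, so the list is measurable.

*Selection.* Take a new mode-$k$ group $I$, and let $\kappa=\tau/(5R)$. Call $\tilde z:I\to[R_k]$ *compatible* if, for each $V\in\mathcal V$, there are centers $y_{V,1},\dots,y_{V,R_k}$ such that

$$\|\Pi_VY_i-y_{V,\tilde z_i}\|\le\rho\sigma\quad\text{for all but }\kappa|I|\text{ indices }i\in I.$$

For a given $V$, the true labels with centers $\Pi_VX_a$ violate this with probability at most $2^{|I|}(C/\rho^2)^{\kappa|I|}$. Choose the constant $\rho$ so large that a union bound over $\mathcal V$ leaves $e^{-d_k}$. We may also assume that each true cluster has at least $\tau|I|/2$ members in $I$.

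Pick any compatible $\tilde z$ with its centers. Each true cluster $a$ shares more than $2\kappa|I|$ indices with some cluster $\tilde a$ of $\tilde z$. Therefore

$$\|y_{V,\tilde a}-\Pi_VX_a\|\le2\rho\sigma\qquad\text{for all }V\in\mathcal V.\tag{7}$$

For each pair of labels of $\tilde z$, return a $V$ that maximizes the distance between their centers. By (7), the returned subspaces attain $\max_{V\in\mathcal V}\|\Pi_V(X_a-X_b)\|$ up to $8\rho\sigma$. Together with (6), this proves (4).

*Classification.* Part (a) is trivial unless $\Delta:=\Delta_k(1)\ge1$. Let $\gamma$ be the minimum over $a\ne b$ of the left side of (4). For large $L_0$ we have $\gamma\ge\max(c\sqrt\Delta,8\rho\sigma)$, so $a\mapsto\tilde a$ is a bijection.

Give each index $i$ outside the first third the label $\tilde a$ that minimizes $\max_V\|\Pi_VY_i-y_{V,\tilde a}\|$, the maximum being over the returned subspaces. By (7), an error requires $\max_V\|\Pi_V(Y_i-X_{z_{k,i}})\|\ge\gamma/4$. This has probability $q\le C/\Delta$. In the sub-Gaussian case $q\le Ce^{-c\Delta/\sigma^2}\le Ce^{-\Delta}$.

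Repeat the procedure with the second third as the training set. Match the two labelings by maximizing their agreement on the last third. The match is correct if each cluster fills a fraction $\tau/2$ of that third and each run errs on less than a fraction $\tau/8$ of it. By Markov's inequality this fails with probability at most $Cq+Ce^{-cd_{\min}}$. This proves (a).

**3. The lower bound.** Normalize $\sigma/L=1$, so that $\sigma$ is a large constant. Choose $a\ne b$ with $\Gamma_k[a,b]=\Delta:=\Delta_k(1)\le d_k$. For $h\in\{a,b\}$, let $\mathbb P_h$ be the law of $\mathcal Y$ given $(z_{k,1},z_{k,2})=(a,h)$.

We show that the overlap $\int\min(d\mathbb P_a,d\mathbb P_b)$ is $\gtrsim e^{-\Delta}$. By exchangeability, every statistic $f$ then satisfies

$$\mathbb E\big(f(\mathcal Y)-\mathbf 1\{z_{k,i}=z_{k,i'}\}\big)^2\gtrsim e^{-\Delta}\qquad(i\ne i').\tag{8}$$

For $f=\mathbf 1\{\hat z_{k,i}=\hat z_{k,i'}\}$, the average of the left side over pairs is at most $2\mathbb E\ell_k$. So (8) implies (b).

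*Side information.* Let $\bar\pi$ be $\pi_k$ conditioned on the class of $a$. In this part, $M_k$ denotes the membership matrix with its first two rows replaced by $\bar\pi^T$. The true matrix is $M_k+U_h$. The nonzero rows $u$ of $U_h$ satisfy $\|u\|\le2$ and $u^T\Gamma_ku\lesssim1+\Delta\lesssim d_k$.

Reveal the classes of all other indices on all modes. Reveal also the processes

$$S_j(t)=tM_jG_j^{1/2}+W_j(t),$$

where the $W_j$ are independent matrix Brownian motions. None of this depends on $h$. Put $t_n=1-2^{-n}$, $\delta_n=t_{n+1}-t_n$ and $n_*=\lceil\log_2N\rceil$. Let $\mathcal F_n$ be the information up to time $t_n$, and set

$$m_j^n=\mathbb E[M_j\mid\mathcal F_n],\quad m_j^{-1}=0,\quad\mathcal F=\mathcal F_{n_*+1},\quad m_j=m_j^{n_*+1},\quad E_j=M_j-m_j .$$

Given $\mathcal F$, the rows of all the $E_j$ are independent and centered, and $E_j=E_jP_j$.

With $+$ denoting the pseudoinverse, let

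$$x_j^n=d_j^{-1/2}m_j^n(Q_j^+)^{1/2},\qquad D_j=\big[\delta_n^{-1/2}(x_j^n-x_j^{n-1})\big]_{n=0}^{n_*+1}.$$

By Lemma 2, the rows of $m_j^n$ lie in the range of $Q_j$, and the entries of $\sqrt{d_j}D_j$ have bounded fourth moments. This includes the two special rows, since $\bar\pi\bar\pi^T\lesssim\mathcal K_k(0)\lesssim Q_k$. The rows of $D_j$ are independent, and its blocks are martingale increments. Hence $\mathbb ED_j^TD_j$ is block diagonal and bounded, and

$$\mathbb E\|D_j^TD_j-\mathbb ED_j^TD_j\|_F^2\lesssim n_*^2/d_j\lesssim1.$$

So the event $\mathcal G=\{\max_j\|D_j\|\le C\}\in\mathcal F$ has probability at least $1/2$. On it, $\|x_j^n\|\lesssim\sum_{n'}\delta_{n'}^{1/2}\lesssim1$, and therefore $m_j^Tm_j\lesssim d_jQ_j$.

Next define

$$B_j^n=P_j\mathcal C_{(j)}\Big(\bigotimes_{l\ne j}m_l^n\Big)^T,\qquad J_{j,n}=\delta_n^{-1/2}(G_j^+)^{1/2}(B_j^n-B_j^{n-1}).$$

Since $\Gamma_j=F_j(Q)$, we can write $B_j^n=\tilde C_j(\bigotimes_{l\ne j}x_l^n)^T$ with $\tilde C_j\tilde C_j^T=G_j$. The matrix $(G_j^+)^{1/2}\tilde C_j$ is a contraction.

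Telescope $\bigotimes_lx_l^n-\bigotimes_lx_l^{n-1}$ one factor at a time. After division by $\delta_n^{1/2}$, the columns split into boundedly many families $(y_n\otimes y_n')_n$. In each family the $y_n$ are distinct columns of one $D_l$, and $\|y_n'\|\lesssim1$. By Schur's inequality, its Gram matrix has norm at most $\|D_l\|^2\max_n\|y_n'\|^2$. Thus

$$\sum_{n=0}^{n_*+1}J_{j,n}^TJ_{j,n}\lesssim I\qquad\text{on }\mathcal G.\tag{9}$$

*Splitting the signal.* In the list below, every slot not shown holds the corresponding $m_l$. By multilinearity, the signal is $\mathcal C[m]$ plus the following pieces:

- for each $j$, a *linear* piece with mode-$j$ unfolding $E_jB_j^{n_*}$;
- the *shift* $\mathcal C[U_h]$;
- the *remainders*, namely (i) $E_j(B_j^{n_*+1}-B_j^{n_*})$ for each $j$, (ii) $\mathcal C[(E_j)_{j\in T}]$ for $|T|\ge2$, and (iii) $\mathcal C[U_h,(E_j)_{j\in T}]$ for $\emptyset\ne T\not\ni k$.

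Divide the noise variance equally among the pieces. Each receives a variance $\sigma_1^2\asymp L^2$.

*The linear pieces can be simulated from the side information.* Let $W_{j,n}$ be the increment of $W_j$ over $[t_n,t_{n+1}]$, divided by $\delta_n^{1/2}$. Then

$$\sum_{n\le n_*}\delta_n^{-1/2}\big(S_j(t_{n+1})-S_j(t_n)\big)J_{j,n}=M_jB_j^{n_*}+\sum_{n\le n_*}W_{j,n}J_{j,n}.\tag{10}$$

Let $\bar J_{j,n}=J_{j,n}$ if $\sum_{n'\le n}J_{j,n'}^TJ_{j,n'}\preceq\sigma_1^2I$, and $\bar J_{j,n}=0$ otherwise. With independent standard Gaussian matrices $W_j'$, define the noise of the $j$th linear piece to be

$$\sum_{n\le n_*}W_{j,n}\bar J_{j,n}+W_j'\Big(\sigma_1^2I-\sum_{n\le n_*}\bar J_{j,n}^T\bar J_{j,n}\Big)^{1/2}.$$

Each $\bar J_{j,n}$ is $\mathcal F_n$-measurable, while $W_{j,n}$ is independent of $\mathcal F_n$ and the labels. Compute the joint characteristic function given the labels, integrating first over the $W_j'$ and then backwards in $n$. This shows that these $K$ noises are independent, have i.i.d. $\mathcal N(0,\sigma_1^2)$ entries, and are independent of the labels.

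Give all other pieces fresh independent noise. The total then has law $\mathbb P_h$. On $\mathcal G$, for large $L$, (9) gives $\bar J=J$. By (10), the noisy linear pieces are then functions of the side information and the $W_j'$, and these functions do not involve $h$. It remains to compare the shift and the remainders.

*The remainders are close to pure noise.* Condition on $\mathcal F$, on the event $\mathcal G$. Let $(E_j')$ be an independent copy of $(E_j)$, and put $\omega_j=\|E_j^TE_j'\|_F/d_j\le2$. The $\chi^2$ divergence of the noisy remainders from pure noise is $\mathbb E\exp(Z/\sigma_1^2)-1$. Here $Z$ is the sum, over the remainders, of the inner product between the two copies.

A piece of type (i) contributes $O(d_j\delta_{n_*+1})=O(1)$, by (9). Pieces of types (ii) and (iii) contribute at most

$$CH_T\prod_{j\in T}\omega_j\qquad\text{and}\qquad\frac C{d_k}\sum_uH_T^u\prod_{j\in T}\omega_j ,$$

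where $u$ runs over the nonzero rows of $U_h$. By Lemma 3, these are $O(\sqrt{d_jd_l}\,\omega_j\omega_l)$ if $|T|\ge2$, with $j,l$ the two longest modes in $T$. They are $O(\sqrt{d_j}\,\omega_j)$ if $T=\{j\}$. Hence

$$Z\lesssim1+\sum_jd_j\omega_j^2 .$$

The entries of $E_j^TE_j'$ are sums of $d_j$ independent centered variables in $[-1,1]$. So Hoeffding's inequality gives $\mathbb E\exp(c\sum_jd_j\omega_j^2)\le C$. By Jensen's inequality, the divergence is at most $1/4$ for large $L$. Under each hypothesis the remainders are then within total variation $1/4$ of pure noise, so their two laws overlap by at least $1/2$.

Finally, the two possible shifts are known given $\mathcal F$. Their squared distance is $\lesssim\Gamma_k[a,b]=\Delta$ on $\mathcal G$, so their noisy versions overlap by at least $ce^{-\Delta}$ for large $L$.

Given $\mathcal F$, the noisy shift, the noisy remainders and the $W_j'$ are independent. Overlap is supermultiplicative under products, and it cannot decrease under a common map. Since $\mathbb P(\mathcal G)\ge1/2$, the laws $\mathbb P_a$ and $\mathbb P_b$ overlap by at least $ce^{-\Delta}$. □

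Lemmas 1 and 2 concern a single mode, whose index we drop.

**Lemma 1.** *Let $z\sim\pi$. Let $\bar w_a$ be vectors of bounded dimension with Gram matrix $\Gamma'$, and suppose $A=P\Gamma'P$ is bounded. A probe consists of*

- *a vector $w$ with conditional mean $\bar w_z$ and bounded conditional covariance;*
- *for each pair $a\not\sim b$, a bit whose conditional means at $a$ and $b$ differ by at least $c$.*

*There is $m_0=m_0(R)$ such that $m_0$ conditionally independent probes yield a vector $\xi$ with*

$$\mathbb E[\xi\mathbf 1\{z=a\}]=\mathcal K(A)^{1/2}e_a,\qquad\mathbb E\|\xi\|^2\lesssim1.$$

*The vector $\xi$ is a polynomial of bounded degree in the probes, in indicators that the vectors $w$ lie in given balls, and in boundedly many real parameters.*

*Proof.* In the products below, every factor uses a different probe. Fix a class $\mathcal A$, and let $\bar w$ be the average of the $\bar w_a$ over $\mathcal A$. By Chebyshev's inequality there is a constant $C_0$ such that $\iota=\mathbf 1\{\|w-\bar w\|\le C_0\}$ satisfies

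$$\mathbb E[\iota\mid z=a]\ge\tfrac12\quad(a\in\mathcal A),\qquad\mathbb E[\iota\mid z=b]\lesssim\frac1{1+\|\bar w_b-\bar w\|^2}\quad\text{for all }b.$$

For $a\in\mathcal A$ and $b\notin\mathcal A$, an affine function $\zeta_{ab}$ of a bit is bounded and has conditional mean $1$ at $a$ and $0$ at $b$. Put

$$\chi=1-\prod_{a\in\mathcal A}\Big(1-\frac{\iota_a}{\mathbb E[\iota_a\mid z=a]}\prod_{b\notin\mathcal A}\zeta_{ab}\Big),$$

where each $\iota_a$ is the indicator $\iota$ of a new probe. Then $\mathbb E[\chi\mid z]=\mathbf 1_{\mathcal A}(z)$ and $|\chi|\lesssim\sum_a\iota_a$. Hence $\chi\,(w-\bar w)$ has conditional mean $\mathbf 1_{\mathcal A}(z)(\bar w_z-\bar w)$ and bounded conditional second moment.

Tensor products of independent copies estimate $\mathbf 1_{\mathcal A}(z)(\bar w_z-\bar w)^{\otimes l}$ in the same sense, for $l\le2R$. Use $\chi$ itself for $l=0$. Stack these over $\mathcal A$ and $l$. The conditional means have Gram matrix $\mathcal K(A)_{ab}/(\pi(a)\pi(b))$, so a partial isometry maps them to $\mathcal K(A)^{1/2}e_a/\pi(a)$. □

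**Lemma 2.** *We have $Q\asymp\mathcal K(G)$. Moreover, let $v_a=G^{1/2}e_a$, and let $\mu_t$ be the posterior mean of $e_z$ given the class of $z$ and the path of $S(t)=tv_z+W(t)$ up to time $t$. For all vectors $f$ and $0\le t'\le t\le1$,*

$$\|f^T\mu_t\|_{L^4}^2\lesssim f^TQf,\qquad\|f^T(\mu_t-\mu_{t'})\|_{L^4}^2\lesssim(t-t')\,f^TQf.$$

*Proof.* By adding auxiliary noise, split $\Gamma^{1/2}e_z+g$ into $m_0$ conditionally independent observations with covariance $m_0I$. Means from different classes are more than $1$ apart, so thresholding turns each observation into a probe. Lemma 1 and the Cauchy–Schwarz inequality give

$$f^T\mathcal K(G)f=\|\mathbb E[f_z\xi]\|^2=\|\mathbb E[(f^T\mu)\xi]\|^2\lesssim f^TQf.$$

For the converse, note that

$$f^T\mathcal K(G)f=\sum_{\mathcal A}\sum_{l\le2R}\Big\|\sum_{a\in\mathcal A}\pi(a)f_av_a^{\otimes l}\Big\|^2.\tag{11}$$

On the revealed class, $\mu_t(a)\propto\pi(a)e^{u_a}$ with $u_a=\langle v_a,S(t)\rangle-t\|v_a\|^2/2$. Apply Newton interpolation to the exponential function at the nodes $u_a$. It expresses $e^{u_a}$ as a single polynomial in $v_a$, of degree at most $2R-2$, with coefficients $O(e^{C\|S(t)\|})$. The normalizing sum is at least $ce^{-C\|S(t)\|}$. By (11),

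$$\Big|\sum_a\mu_t(a)f_a\Big|+\Big\|\sum_a\mu_t(a)f_av_a\Big\|\lesssim e^{C\|S(t)\|}\big(f^T\mathcal K(G)f\big)^{1/2}.$$

Given the class, $S(1)$ is equivalent to $\Gamma^{1/2}e_z+g$. So $Q\preceq\mathbb E\mu_1\mu_1^T\lesssim\mathcal K(G)$, and the first moment bound follows as well.

For the second, the filtering equation reads $d(f^T\mu_t)=\operatorname{Cov}_{\mu_t}(f_z,v_z)\cdot d\bar W_t$, with $\bar W$ a Brownian motion. The last display bounds the integrand in $L^4$. Now apply the Burkholder–Davis–Gundy inequality. □

**Lemma 3.** *Let $|T|\ge2$, and let $j,l$ be the two longest modes in $T$. Then $H_T\lesssim\sqrt{d_jd_l}$. If $k\notin T$, $\|u\|\le2$ and $u^T\Gamma_ku\lesssim d_k$, then $H_T^u\lesssim d_k\sqrt{d_jd_l}$. For such $u$ and any $j\ne k$, we also have $H_{\{j\}}^u\lesssim d_k\sqrt{d_j}$.*

*Proof.* For $Q_i'=\Psi_i(\Gamma_i')$, consider the potential

$$\Phi(\Gamma')=H(Q')+\sum_id_i\big\{\psi_i(\Gamma_i')-\langle\Gamma_i',Q_i'\rangle\big\}.$$

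By convexity of $\psi_i$, the update $\Gamma_i'\leftarrow F_i(Q')$ maximizes $\Phi$ in its $i$th argument. Start from $\Gamma_i'=\Gamma_i+\eta_iI$ with $\eta_i\in[0,1]$, and update cyclically. The iterates stay above $\Gamma$, and after $t+1$ sweeps they are below $\Gamma^t$ of (1). So they converge to $\Gamma$, and the starting point satisfies $\Phi(\Gamma')\le\Phi(\Gamma)$.

Put $\dot Q_i=Q_i'-Q_i\succeq0$ at the starting point, and expand $H$ by multilinearity. The first-order terms are $d_i\langle\Gamma_i,\dot Q_i\rangle$. Using $\psi_i(\Gamma_i')-\psi_i(\Gamma_i)\ge\langle\Gamma_i'-\Gamma_i,Q_i\rangle$, we obtain

$$\sum_{|T|\ge2}H\big((\dot Q_i)_{i\in T},(Q_i)_{i\notin T}\big)\le\sum_id_i\eta_i\operatorname{tr}\dot Q_i.\tag{12}$$

Now $\dot Q_i=\int_0^{\eta_i}\mathbb E\Sigma_t^2\,dt$, where $\Sigma_t$ is the posterior covariance at $\Gamma_i+tI$. Hence $\operatorname{tr}\dot Q_i\le\eta_i$. Moreover, for $a\ne b$,

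$$f^T\Sigma_t^2f=\sum_{a'}\mu_{a'}^2(f_{a'}-f^T\mu)^2\ge\tfrac12\min(\mu_a,\mu_b)^2(f_a-f_b)^2.$$

If $a\sim b$, then $\min(\mu_a,\mu_b)\ge c$ on the event $\{z=a,\|g\|\le1\}$. So $\dot Q_i\gtrsim\eta_iP_i$, and (12) gives $H_T\prod_{i\in T}\eta_i\lesssim\sum_id_i\eta_i^2$.

Say $d_j\ge d_l$. Take $\eta_j=\sqrt{d_l/d_j}$, take $\eta_i=1$ on the rest of $T$, and take $\eta_i=0$ elsewhere. This proves the first claim. By (2), $uu^T\lesssim Q_k+P_k$. Thus $H_T^u\lesssim H_T+H_{T\cup\{k\}}$, which proves the second.

For the third, let $B'$ be the value of $F_j$ with $uu^T$ in slot $k$ and $Q_i$ elsewhere, and let $B=P_jB'P_j$. Then $H_{\{j\}}^u=d_j\operatorname{tr}B$, and the first claim gives

$$B\lesssim G_j+\frac{H_{\{j,k\}}}{d_j}P_j\lesssim G_j+\sqrt{d_k/d_j}\,P_j.$$

Let $\Omega$ be the expected covariance of $e_z$ given the class of $z$. It satisfies $\tau P_j\preceq\Omega\preceq P_j$. The terms $l=0,1$ of (11) give $Q_j\gtrsim\Omega G_j\Omega$. Since $d_j\langle B',Q_j\rangle=d_k\,u^T\Gamma_ku\lesssim d_k^2$,

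$$(\operatorname{tr}B)^2\lesssim\langle B,\Omega B\Omega\rangle\lesssim d_k^2/d_j+\sqrt{d_k/d_j}\,\operatorname{tr}B.$$

Hence $\operatorname{tr}B\lesssim d_k/\sqrt{d_j}$. □

**Lemma 4.** *There is a constant $\beta>1$ with the following property. If the levels $1/\beta$ and $1$ have the same classes on all modes, then the iterates (3) satisfy $A_j^t\lesssim G_j$ for $t\le t_*$, and $Q_j\lesssim\tilde Q_j^{t_*}$.*

*Proof.* No hidden constant in this proof depends on $\beta$. Induction and Lemma 2 give $A_j^t\lesssim G_j$ and $\tilde Q_j^t\lesssim Q_j$. Apply Lemma 3 at level $1/\beta$ and use $Q(1)\preceq Q(1/\beta)$. At level $1$ this gives $H_{\{j,k\}}\lesssim\beta^{-2}\sqrt{d_jd_k}$.

Pool the eigenvalues of all the matrices $\sqrt{d_j}\,G_j$ as $\lambda_1\ge\cdots\ge\lambda_{t_*}$, and put $\lambda_{t_*+1}=0$. We show by induction on $t$ that

$$G_j\lesssim A_j^t+\lambda_{t+1}d_j^{-1/2}P_j\qquad\text{for all }j.\tag{13}$$

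This is clear for $t=0$. Assume it for $t$. Since $G_j\lesssim P_j$, it also holds with the coefficient $\eta_j=\min(1,\lambda_{t+1}d_j^{-1/2})$. By (2), $Q_j\lesssim\tilde Q_j^t+\eta_jP_j$. Substitute this into $G_k=P_kF_k(Q)P_k$, one slot at a time:

$$G_k\preceq CA_k^{t+1}+C\sum_{j\ne k}\eta_j\frac{H_{\{j,k\}}}{d_k}P_k\preceq CA_k^{t+1}+\tfrac12\lambda_{t+1}d_k^{-1/2}P_k.$$

The last step holds once $\beta$ is large.

Write a vector as $f=f'+f''$, where $f'$ is its projection onto the eigenvectors of $\sqrt{d_k}\,G_k$ with eigenvalue at least $\lambda_{t+1}$. On $f'$, the last term above is at most half of $G_k$. Viewing matrices as quadratic forms,

$$G_k(f')\lesssim A_k^{t+1}(f')\lesssim A_k^{t+1}(f)+A_k^{t+1}(f'')\lesssim A_k^{t+1}(f)+G_k(f'').$$

Also $G_k(f'')\le\lambda_{t+2}d_k^{-1/2}P_k(f)$. This proves (13) for $t+1$. At $t=t_*$ we get $G_j\lesssim A_j^{t_*}$, and Lemma 2 finishes the proof. □

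## 2 Discussion

We compare the effective gap with the usual gaps, and then leave the Gaussian model. The assumption $d_{\min}\ge\max(2,\log^2N)$ remains in force.

### 2.1 Gaussian model

The first iterate of (1) gives the *oracle gap* $\Delta_k^{\rm or}(s)=\min_{a\ne b}\Gamma_k^0[a,b]$. It measures the separation when the labels on all other modes are known.

**Corollary 2.1.** *For every $s$,*

$$c\,\Delta_k^{\rm or}(s)-C\,d_{\max}/d_k\le\Delta_k(s)\le\Delta_k^{\rm or}(s).$$

*Proof.* The iterates decrease, which gives the upper bound. For the lower bound, take $s=1$ and $u=e_a-e_b$. Since $\operatorname{diag}\pi_j\lesssim Q_j+P_j$,

$$d_k\Gamma_k^0[a,b]\lesssim d_k\Gamma_k[a,b]+\sum_{\emptyset\ne T\not\ni k}\big(H_T+H_{T\cup\{k\}}\big).$$

Each term of the sum is $O(d_{\max})$, by Lemma 3 and the identity $H_{\{j\}}=d_j\operatorname{tr}G_j$. □

So the oracle gap decides consistency on every mode of length comparable to $d_{\max}$. Also $\Delta_k^{\rm or}(s)\ge\tau^{K-1}\delta N/(s^2d_k)$, with $\delta$ the minimal gap of [1]. Hence $\delta N/(\sigma^2d_{\max})\to\infty$ suffices on all modes, with no tail assumption beyond the variance.

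On shorter modes the usual gaps do not decide the question. Take two equally likely clusters per mode, coded by signs $x_j$, and expand the core as $\sum_T\theta_T\prod_{j\in T}x_j$. Then $\Delta$ is the greatest solution of

$$\Delta_k=\frac{4N}{s^2d_k}\sum_{T\ni k}\theta_T^2\prod_{j\in T\setminus\{k\}}q(\Delta_j),\qquad q(\Delta)\asymp\min(1,\Delta),$$

where $q$ is the second moment of the posterior mean of a sign.

**Example.** Let $K=3$, $\sigma=1$, $d_1=d_2=n$ and $d_3=\lceil n^{0.1}\rceil$. Let the only nonzero coefficients be given by

$$N\theta_{12}^2=n^{0.9},\qquad N\theta_{23}^2=n^{0.4},\qquad N\theta_1^2=\epsilon\,n^{0.9},\quad\epsilon\in\{0,1\}.$$

For fixed $s$, writing $q_j=q(\Delta_j)$,

$$\Delta_1\asymp n^{-0.1}(\epsilon+q_2),\qquad\Delta_2\asymp n^{-0.1}q_1+n^{-0.6}q_3,\qquad\Delta_3\asymp n^{0.3}q_2.$$

If $\epsilon=0$, these force $q_3\lesssim n^{-0.3}q_3$. So $\Delta_3=0$ for large $n$, and mode 3 cannot be clustered consistently.

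If $\epsilon=1$, then $\Delta_1\asymp n^{-0.1}$, $\Delta_2\asymp n^{-0.2}$ and $\Delta_3\asymp n^{0.1}$. Since $\mathbb P(\ell_3>0)\le d_3\,\mathbb E\ell_3$, mode 3 is recovered *exactly* with probability tending to one. Modes 1 and 2 still cannot be clustered consistently.

The two cores have identical differences between their mode-3 slices. Their minimal gaps and oracle gaps have the same orders on all three modes. They differ only by a main effect on mode 1, which is too weak to cluster mode 1 itself.

### 2.2 Exponential family model

Part (a) of Theorem 1.1 already covers every family with bounded variance. Part (b) transfers as follows.

**Corollary 2.2.** *In each of the following models, every estimator satisfies $\mathbb E\ell_k\ge ce^{-\Delta_k(\sigma_-/L)}$ whenever $\Delta_k(\sigma_-/L)\le d_k$.*

1. *Bernoulli or Poisson entries with variances at least $a_1>0$. Here $\sigma_-^2=a_1$.*
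2. *A nondegenerate natural exponential family whose cumulant function $b$ is finite on $\mathbb R$, with natural parameters in $[-\alpha,\alpha]$. Here $\sigma_->0$ depends only on $b,\alpha,K,\tau$.*
3. *Arbitrary laws on any measurable space with $\nu_r\le\Lambda\nu_{r'}$ for all $r,r'$. Let $\bar\nu$ be their average, and let $\varphi$ be an orthonormal basis of the span of the functions $d\nu_r/d\bar\nu-1$ in $L^2(\bar\nu)$. Here the core is $c_r=\mathbb E_r\varphi$, and $\sigma_-^2=1/\Lambda$.*

In case 1, the two bounds match up to a constant in the noise level whenever the variances are comparable, however sparse the data are. In case 2 they match up to a constant depending on the family. In case 3, part (a) applies to the transformed entries $\varphi(\mathcal Y)$ with $\sigma^2=\Lambda$.

*Proof.* Let $\bar\nu$ be the average of the $\nu_r$ in every case. We construct a linear map $\mathcal T$ on a dense subspace of $L^2(\bar\nu)$ with the following property: for every $r$, the function $\mathcal Tf$ has under $\mathcal N(c_r,\sigma_-^2I)$ the mean that $f$ has under $\nu_r$, and no larger variance.

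Tensor products of Hilbert space contractions are contractions. So $\mathcal T^{\otimes N}$ preserves conditional means given the labels, and it does not increase conditional second moments. It therefore does not increase the squared error in (8). By density, (8) passes from the Gaussian model to the given one.

We use the Hermite expansion. For a polynomial $\phi$, there is a polynomial with mean $\phi(m)$ under $\mathcal N(m,s^2)$ for all $m$, and its variance is

$$\sum_{l\ge1}s^{2l}\phi^{(l)}(m)^2/l!.$$

*Case 1.* For Bernoulli entries $f$ is affine, and we take $\mathcal Tf=f$. For Poisson entries let $f$ be a polynomial, with mean function $\phi$. The Charlier expansion gives $\operatorname{Var}_mf=\sum_{l\ge1}m^l\phi^{(l)}(m)^2/l!$. Since $m\ge a_1$ at the core values, the Hermite estimator of $\phi$ has no larger variance.

*Case 2.* Let $\phi(m)$ be the mean of $f$ when the family has mean $m$. Differentiate the likelihood ratio against $\nu_r$ and apply the Cauchy–Schwarz inequality. This gives $|\phi^{(l)}|\le C\sqrt{\operatorname{Var}_rf}$ on the compact range of means, for every $r$ and $1\le l\le R^K$.

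By Newton's formula, the polynomial interpolating $\phi$ at the core values obeys the same bounds, with a larger constant. Let $\mathcal Tf$ be its Hermite estimator. For $\sigma_-\le1$ its variance is at most $C\sigma_-^2\min_r\operatorname{Var}_rf$, so a small $\sigma_-$ works.

*Case 3.* Take $\mathcal Tf(x)=\mathbb E_{\bar\nu}f+\langle\mathbb E_{\bar\nu}[f\varphi],x\rangle$. Its mean is $\mathbb E_rf$. Its variance is at most $\Lambda^{-1}\operatorname{Var}_{\bar\nu}f\le\operatorname{Var}_rf$. □

### 2.3 The weakest condition and earlier work

Hu [1] lists three conditions. When the estimator may be chosen freely, their roles are as follows.

1. *Irreducibility* has to be replaced by divergence of the effective gap. This is sufficient at level $L\sigma$, and necessary at level $\sigma_-/L$ in the models above, with $\sigma_-=\sigma$ for Gaussian entries.
2. *A convex loss* is not needed, since the estimator uses no likelihood.
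3. *Bounded variance* is enough as a condition on the noise. Among all noise laws with a given variance bound, the Gaussian is least favorable for consistency, up to a constant factor in the noise level.

The Gaussian model and its least squares analysis are due to Wang and Zeng [4]. Han, Luo, Wang and Zhang [5] give worst-case statistical and computational thresholds in terms of slice separation. Välimaa and Leskelä [6] give a sufficient condition for sparse counts. For matrices, Even, Giraud and Verzelen [7] give worst-case rates and describe when the column structure helps to cluster the rows. The example in Section 2.1 shows that the orders of such separations cannot settle individual instances.

Recursion (1) is the state evolution of low-rank tensor estimation, started from full information, and $\Phi$ is its replica-symmetric potential [8, 9, 10]. Those papers obtain exact constants for a fixed signal shape and proportional dimensions. They determine the free energy up to $o(d_{\max})$, which does not resolve a much shorter mode. Montanari and Wu [11] treat matrices with diverging aspect ratio at two particular signal scalings. To our knowledge, bounds that match for each core, uniformly over shapes and signal scales, are new.

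Several tools are borrowed. Conditioning on the linear part before taking a second moment follows Bolthausen [12]. Guessing the labels of a sample is the exhaustive sampling of [13]. The comparison in Section 2.2 is a form of the less-noisy order [14], and a related ordering of exponential families appears in [15].

We do not determine the best constant $L$, and we do not treat growing numbers of clusters. Our estimator uses exhaustive search, and we make no claim about efficient algorithms or about the maximum likelihood estimator. When the ratio of block variances is unbounded, part (a) remains valid but need not be tight.
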